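# Which Quantum Sources Can Be Verified Without the IID Assumption?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many systems are needed to verify that a source emits some state from a given family, when a dishonest source may entangle its outputs arbitrarily. We answer this for every family and every robust learning task, up to a factor logarithmic in the dimension and a polynomial change in the error parameters. The answer is the length of the shortest quantum message from which a trusted device can safely prepare the states. We then show that entanglement between copies can be exponentially more costly than classical correlation. Product states on $\mathbb C^m\otimes\mathbb C^m$ and stabilizer states on $n$ qubits can be verified with $O(1)$ systems against all separable sources. Against entangled sources they require $\Theta(\sqrt m)$ and $\Theta(n)$ systems. In particular, testing stabilizer states becomes as hard as learning them.

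## 1 Introduction

Fawzi, Kueng, Markham and Oufkir [1] proposed a way to evaluate learning algorithms on sources that are not independent and identically distributed (i.i.d.). The systems are shuffled and one is set aside. The prediction must then describe the state of that system, conditioned on the algorithm's output. As an application, they verify that a source emits one of $M$ known pure states in dimension $d$, using $\mathrm{polylog}(M,d)$ systems at constant accuracy.

Counting the states is a poor guide for many natural families. There is a continuum of product states, and there are $2^{\Theta(n^2)}$ stabilizer states, yet both families can be tested with a constant number of i.i.d. copies [2, 3]. This leads to a question that, to our knowledge, has not been considered:

*Which quantity takes the place of $\log M$ for a general family, and does it matter whether the source is entangled or only classically correlated?*

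We show that the classical description length $\log M$ is replaced by a quantum description length, which controls the copy complexity from both sides (Theorem 1). For exact descriptions the verifier is explicit (Theorem 2). It follows that symmetric extensions are nearly optimal among all channels that generate a family of coherent states (Corollary 3). Finally, we find the copy complexity of product states and of stabilizer states, and show that its growth with the dimension is entirely due to entanglement (Theorem 4).

## 2 Results

We first define verifiers, then compare them with trusted preparation devices, and then turn to the two examples. All proofs are in Section 4.

### 2.1 Evaluating a verifier

Let $A=\mathbb C^d$. As in [1], a task is a family of sets $\mathrm{SUCCESS}_\varepsilon$ of pairs $(p,\sigma)$, where $p$ is a prediction and $\sigma$ is a state. All tasks are assumed *robust*:
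$$(p,\sigma)\in\mathrm{SUCCESS}_\varepsilon,\quad \|\sigma-\sigma'\|_1\le\varepsilon'\quad\Longrightarrow\quad(p,\sigma')\in\mathrm{SUCCESS}_{\varepsilon+\varepsilon'}.$$

An algorithm has finitely many outcomes. Each is either a pair $x=(c,p)$ of calibration data and a prediction, or the rejection symbol $\bot$. For a classical-quantum state $\alpha=\sum_x|x\rangle\langle x|\otimes\alpha_x$ on $XA$, possibly subnormalized, define
$$\mathrm{err}_\varepsilon(\alpha)=\sum_{\substack{x=(c,p),\ \alpha_x\ne0\\ (p,\ \alpha_x/\mathrm{Tr}\,\alpha_x)\notin\mathrm{SUCCESS}_\varepsilon}}\mathrm{Tr}\,\alpha_x .$$

Let $S$ be the set of states that an honest source may emit. A **$(\gamma,\varepsilon,\delta)$-verifier on $N$ systems** is a measurement $\mathcal B$ of $A_1\cdots A_{N-1}$ with two properties.

1. *Completeness.* For every $\sigma\in S$, it rejects $\sigma^{\otimes(N-1)}$ with probability at most $\gamma$.
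2. *Soundness.* For every permutation-invariant state $\rho$ on $A_1\cdots A_N$, we have $\mathrm{err}_\varepsilon((\mathcal B\otimes\mathrm{id})(\rho))\le\delta$.

This combines the error probability of [1] with the completeness condition used there for verification.

The simplest task is **membership**. The only prediction is "accept", and it is correct at precision $\varepsilon$ if the test state is within trace norm $\varepsilon$ of $\mathrm{conv}\,S$. The convex hull appears because a source that picks an honest state at random cannot be rejected.

### 2.2 Verifiers and generators

Suppose that the untrusted party could send any message it liked, and that a trusted device then prepared the system. Let $S$ consist of pure states. A **$(\gamma,\varepsilon,\delta)$-generator on $q$ qubits** is a channel $\Lambda$ from a register $Q$, with $\dim Q\le2^q$, to the classical-quantum register $XA$, with two properties.

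1. *Completeness.* For every $\psi\in S$, some message $\omega_\psi$ satisfies $\sum_{x\ne\bot}\langle\psi|\Lambda(\omega_\psi)_x|\psi\rangle\ge1-\gamma$.
2. *Soundness.* Every message $\omega$ satisfies $\mathrm{err}_\varepsilon(\Lambda(\omega))\le\delta$.

A generator appears to have two advantages over a verifier. Its message may depend on $\psi$ in any way, and it controls the system that is delivered. Our main result is that these advantages are worth very little.

**Theorem 1 (Copies are optimal messages).** *Let $S$ be any set of pure states, fix any robust task, and put $C=2\cdot10^4$.*

*(a) A $(\gamma,\varepsilon,\delta)$-verifier on $N$ systems yields a $(\gamma,\varepsilon,\delta)$-generator on $N\log_2d$ qubits.*

*(b) Let $0<\theta\le1$ and $\gamma\le\theta^5/C$. A $(\gamma,\varepsilon,\delta)$-generator on $q$ qubits yields a $(\theta,\varepsilon+\theta,\delta+\theta)$-verifier on $N$ systems, with the same outcome set, for every*
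$$N\ge C\,\frac{q+1}{\theta^5}.$$

With these changes of parameters understood, the least number of systems $N^*$ and the least message length $q^*$ satisfy
$$\frac{q^*}{\log_2d}\le N^*\le O(q^*+1).$$

The theorem also covers mixed honest states. One replaces $S$ by the set of all its purifications and $d$ by $d^2$, which leaves the copy complexity unchanged (Proposition 8).

The logarithm cannot be dropped. Membership in the set of all pure states has $N^*=1$, while a generator for it needs $2^q\ge(1-\gamma)d$.

The verifier in part (b) is obtained from a minimax argument. When $\gamma=0$, there is an explicit verifier with better parameters.

**Theorem 2 (Exact generators).** *Given a $(0,\varepsilon,\delta)$-generator on $q$ qubits and $w>0$, the algorithm of Section 4.4 is a $(w,\varepsilon+\varepsilon',\delta+\delta')$-verifier on $N$ systems for every $0<\varepsilon'\le1$, where*
$$\delta'=\frac{12}{\varepsilon'}\sqrt{\frac{\ln(1+2^q/w)}{N}}.$$

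A list of $M$ states is the case of a classical message: the generator reads an index, announces it, and prepares the corresponding state.

Theorem 1 also shows that a short generator forces a de Finetti theorem to hold. Let $W_N=\mathrm{span}\{|\psi\rangle^{\otimes N}:\psi\in S\}$. Call $S$ *coherent* if a compact group of unitaries preserves $S$ and acts irreducibly on every $W_N$. Orbits of highest weight vectors are coherent. Examples are product states of any number of parties, Slater determinants, and fermionic Gaussian states of fixed parity.

**Corollary 3 (Symmetric extensions are nearly optimal).** *Let $S$ be coherent and $0<\theta<1/2$. Suppose that all outputs of some channel with $q$ input qubits lie within $\varepsilon$ of $\mathrm{conv}\,S$, and that every $\psi\in S$ satisfies $\langle\psi|\sigma|\psi\rangle\ge1-\theta^5/C$ for some output $\sigma$. Then, for $N\ge C(q+1)/\theta^5$, the one-system marginal of every state on $W_N$ lies within $\varepsilon+3\theta$ of $\mathrm{conv}\,S$.*

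Any such channel can therefore be replaced by the partial trace on $W_N$, at the cost of a factor $O(\log d)$ in the number of input qubits at fixed $\theta$.

### 2.3 Application: entangled and separable sources

We say that a verifier works *against separable sources* if soundness is required only for fully separable $\rho$. Such a source may drift and may use unlimited classical correlation.

**Theorem 4 (The cost of entanglement).** *Fix $\gamma,\delta>0$ with $\gamma+\delta<1$, and fix $\varepsilon$ in the range shown. The least number of systems of a $(\gamma,\varepsilon,\delta)$-verifier for membership is as follows.*

| Honest states | Range of $\varepsilon$ | Separable sources | Arbitrary sources |
|---|---|---|---|
| Pure product states on $\mathbb C^m\otimes\mathbb C^m$ | $0<\varepsilon<1$ | $O(1)$ | $\Theta(\sqrt m)$ |
| Stabilizer states on $n$ qubits | $0<\varepsilon<2$ | $O(1)$ | $\Theta(n)$ |

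Stabilizer states can be learned from $O(n)$ copies [4], so testing them no longer has any advantage over learning them. The failure at $N=o(n)$ is severe. A source can be accepted essentially as often as an honest one, while its test system is almost orthogonal to every stabilizer state.

The separation also holds in the original model of [1], where rejection is not allowed.

**Corollary 5.** *There is a robust task in dimension $d=m^2$, with two predictions and convex success sets, with the following property. At precision $0.01$ and error probability $1/3$, it can be solved without rejection from $O(1)$ systems for separable sources, but it requires $\Omega(d^{1/4})$ systems for arbitrary sources.*

The authors of [1] ask whether general i.i.d. algorithms can be extended as efficiently as non-adaptive single-copy ones, whose overhead is logarithmic in $d$. Corollary 5 rules this out, even for algorithms that already tolerate all classical correlations.

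## 3 Discussion

### 3.1 Related work

**Verification and learning beyond i.i.d.** Verification of one known pure state against an adversary is well understood [5], and [1] treats finite lists. Other works certify or learn the average state of a source whose outputs are independent or adaptively prepared, at the i.i.d. cost [6, 7]. We are not aware of an earlier characterization for general families and arbitrary sources.

**Untrusted proofs.** For i.i.d. inputs, a quantum witness can be traded for additional copies of the input [8, 9, 10]. This is the closest precedent for Theorem 1(b). Here the input may be entangled, and the guarantee concerns a system that is never measured. Moreover, part (a) has no i.i.d. counterpart, as product states show.

**Disentanglers and de Finetti theorems.** Generators for membership in the product states are essentially Watrous's disentanglers [11]. Jeronimo, Wu and Xu [12] constructed one on $O(\sqrt m\log m)$ qubits from a sharp de Finetti theorem, which we use for our upper bound on product states. Bostanci et al. [13] proved by the polynomial method that $\Omega(\sqrt m)$ qubits are needed when the two errors sum to less than $2/3$.

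Corollary 3 extends the resulting near-optimality of symmetric extensions to every coherent family, at small errors. In the other direction, [13] and Theorem 1(a) already imply $N=\Omega(\sqrt m/\log m)$ for product states at small errors. Our direct argument removes the logarithm. It uses purified antisymmetric states, which go back to [14], and a cancellation of signs that also appears in [13].

**Stabilizer states.** Gross, Nezami and Walter [3] identified the symmetries of stabilizer tensor powers. They derived a six-copy test, and de Finetti theorems whose errors grow with $n$. The states constructed in Section 4.6.3 have all these symmetries, so some growth with $n$ is necessary.

**Proof techniques.** Our use of the chain rule follows [15]. Recovery maps [16] were linked to extendibility in [17], and passing to a known prior has recently been used in shadow tomography [18]. The explicit verifier combines the classical halving algorithm [19] with the logarithmic-derivative measurement of Beigi and Tomamichel [20].

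### 3.2 Future directions

Theorem 1 concerns algorithms that may reject dishonest sources, and we do not know a comparable characterization without rejection. Our general verifiers use collective measurements and need not be efficient. The power of $\theta$ has not been optimized. It would also be interesting to find the copy complexity of $n$-qubit product states and of fermionic Gaussian states.

## 4 Methods

Section 4.1 collects the tools. Section 4.2 reduces verification to the construction of a message, and Sections 4.3 and 4.4 give two constructions. Section 4.5 treats mixed states, and Section 4.6 contains the applications.

### 4.1 Notation and preliminaries

We write $\psi=|\psi\rangle\langle\psi|$ and measure entropies in nats. The root fidelity is $f(\tau,\xi)=\|\sqrt\tau\sqrt\xi\|_1$. For $0\le Y\le I$, Uhlmann's theorem and the triangle inequality give $\sqrt{\mathrm{Tr}\,Y\xi}\le\sqrt{\mathrm{Tr}\,Y\tau}+\sqrt{2-2f(\tau,\xi)}$. Hence
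$$\mathrm{Tr}\,Y\xi\le2\,\mathrm{Tr}\,Y\tau+4\bigl(1-f(\tau,\xi)\bigr).\tag{1}$$

The gentle measurement lemma states that $\|\alpha-P\alpha P\|_1\le2\sqrt{\mathrm{Tr}(I-P)\alpha}$ for a projector $P$ and a subnormalized state $\alpha$. If $\alpha$ is normalized, the bound also holds with $P\alpha P$ normalized.

We use the following published results.

* **Recovery [16].** For every state $\tau^{BCD}$ there is a channel $\mathcal R:B\to BC$ with $f(\tau^{BCD},\mathcal R(\tau^{BD}))\ge e^{-I(C:D|B)_\tau/2}$.
* **Two-sided de Finetti theorem [12, Theorem 1.4].** Let $B=C=\mathbb C^m$. The $B_1C_1$ marginal of any state on $\mathrm{Sym}^k(B)\otimes\mathrm{Sym}^k(C)$ is within trace norm $\sqrt{m-1}/k$ of a separable state.
* **Random purification [21].** There is a channel $\mathcal P_k$ such that $\mathcal P_k(\sigma^{\otimes k})=\mathbb E\,\psi^{\otimes k}$ for every state $\sigma$, where $\psi$ is a uniformly random purification of $\sigma$ on $AA'$ and $A'\cong A$.
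* **Stabilizer states.** Their supports in the computational basis are affine subspaces, and Pauli measurements map them to stabilizer states. Distinct ones satisfy $|\langle\phi|\phi'\rangle|\le2^{-1/2}$ [22]. They can be identified with any constant confidence from $O(n)$ copies [4]. There is a six-copy test that always accepts them, and rejects a pure state whose largest squared overlap with a stabilizer state is $1-x$ with probability at least $x/4$ [3].
* **Dickson invariant [23, Chapter 11].** For a quadratic form over $\mathbb F_2$ with nondegenerate polar form, $O\mapsto(-1)^{\mathrm{rank}(O+I)}$ is a homomorphism on its isometry group.

**Lemma 6 (Continuity).** *Let $\alpha,\beta$ be subnormalized classical-quantum states with $\|\alpha-\beta\|_1\le s$, and let $0<\varepsilon'\le1$. Then $\mathrm{err}_{\varepsilon+\varepsilon'}(\alpha)\le\mathrm{err}_\varepsilon(\beta)+3s/\varepsilon'$.*

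*Proof.* Write $\alpha_x=a_x\hat\alpha_x$ and $\beta_x=b_x\hat\beta_x$ with normalized $\hat\alpha_x,\hat\beta_x$. Then
$$a_x\|\hat\alpha_x-\hat\beta_x\|_1\le\|\alpha_x-\beta_x\|_1+|a_x-b_x|\le2\|\alpha_x-\beta_x\|_1.$$
So the outcomes with $\|\hat\alpha_x-\hat\beta_x\|_1>\varepsilon'$ have total $a$-weight at most $2s/\varepsilon'$. By robustness, any other outcome that is wrong for $\alpha$ at precision $\varepsilon+\varepsilon'$ is wrong for $\beta$ at precision $\varepsilon$. These outcomes have $a$-weight at most $\mathrm{err}_\varepsilon(\beta)+s$. ∎

### 4.2 From a message to a verifier

Fix a generator $\Lambda$ and call its output system $A_0$. Let $V:Q\to XA_0E$ be a Stinespring isometry for $\Lambda$. Let $F$ swap $A_0$ with another copy of $A$, put $P_\pm=(I\pm F)/2$, and define
$$H=V^\dagger P_-V\qquad\text{on }Q\otimes A.$$
Then $0\le H\le I$. This operator gives the probability that the generated system and a given system fail a swap test. For an honest message,
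$$\mathrm{Tr}\,H(\omega_\psi\otimes\psi)=\tfrac12\bigl(1-\langle\psi|\Lambda(\omega_\psi)^{A_0}|\psi\rangle\bigr)\le\gamma/2.\tag{2}$$

Let $\mathcal E:A_1\cdots A_{N-1}\to Q$ be completely positive and trace non-increasing. The verifier $\mathcal B_{\mathcal E}$ applies $\mathcal E$ and rejects if this fails. Otherwise it applies $\Lambda$, announces $X$, and discards $A_0$. Define
$$\eta(\mathcal E,\rho)=\mathrm{Tr}\bigl[H\,(\mathcal E\otimes\mathrm{id})(\rho)\bigr].$$

**Lemma 7.** *For $0<\varepsilon'\le1$,*
$$\mathrm{err}_{\varepsilon+\varepsilon'}\bigl((\mathcal B_{\mathcal E}\otimes\mathrm{id})(\rho)\bigr)\le\delta+12\sqrt{\eta(\mathcal E,\rho)}/\varepsilon'.$$

*Proof.* Let $\xi=(\mathcal E\otimes\mathrm{id})(\rho)$ and $\zeta=V\xi V^\dagger$. Then $\zeta$ is a subnormalized state on $XA_0EA_N$, and $\mathrm{Tr}\,P_-\zeta=\eta$. We have
$$\zeta-F\zeta F=2(P_+\zeta P_-+P_-\zeta P_+).$$
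By the Cauchy–Schwarz inequality, $\|P_+\zeta P_-\|_1\le\sqrt\eta$. Taking marginals gives $\|\zeta^{XA_N}-\zeta^{XA_0}\|_1\le4\sqrt\eta$.

The first marginal agrees with the output of the verifier on all outcomes other than $\bot$. The second equals $\Lambda(\xi^Q)$, whose error at precision $\varepsilon$ is at most $\delta$. Lemma 6 finishes the proof. ∎

It remains to build, from the training systems alone, a message that passes the swap test against the test system.

### 4.3 General generators

*Proof of Theorem 1.* For (a), take $Q=A^{\otimes N}$. The generator permutes the systems at random, applies $\mathcal B$ to the first $N-1$, and outputs the last. The honest message is $\psi^{\otimes N}$.

For (b), put $\kappa=\gamma+(q+1)/N$ and fix $0<w\le1/2$. Let $Q'=Q\oplus\mathbb C|\bot\rangle$, and extend $H$ by zero on the new direction. A channel $\mathcal E':A_1\cdots A_{N-1}\to Q'$ defines a map $\mathcal E$ by projecting its output onto $Q$. The verifier $\mathcal B_{\mathcal E}$ rejects a state $\mu$ with probability
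$$\mathrm{rej}(\mathcal E,\mu)=\mathrm{Tr}\bigl[R\,\mathcal E'(\mu^{A_1\cdots A_{N-1}})\bigr],\qquad R=\Lambda^\dagger(|\bot\rangle\langle\bot|\otimes I)\oplus1.$$

*Step 1: both sources are known.* Fix a finite honest mixture $\mu=\sum_i\pi_i\psi_i^{\otimes N}$ and a permutation-invariant state $\rho$. Combine them into one state, in which the dishonest source carries the message $\bot$:
$$\tau^{Q'A_1\cdots A_N}=(1-w)\sum_i\pi_i\,\omega_{\psi_i}\otimes\psi_i^{\otimes N}+w\,|\bot\rangle\langle\bot|\otimes\rho.$$
Completeness and (2) give $\mathrm{Tr}\,R\tau^{Q'}\le\gamma+w$ and $\mathrm{Tr}\,H\tau^{Q'A_N}\le\gamma/2$.

The state $\tau$ is separable between $Q'$ and the other systems. The mutual information across this cut is therefore at most the entropy of $Q'$, and
$$\sum_{k=0}^{N-1}I(Q':A_{k+1}|A_1\cdots A_k)_\tau=I(Q':A_1\cdots A_N)_\tau\le q+1.$$
By permutation invariance, some $k\le N-1$ has $I(Q':A_N|A_1\cdots A_k)_\tau\le(q+1)/N$.

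Let $\mathcal E'$ apply the recovery channel $A_1\cdots A_k\to A_1\cdots A_kQ'$ and keep only $Q'$. The state
$$\xi=(\mathcal E'\otimes\mathrm{id})\bigl((1-w)\mu+w\rho\bigr)$$
then satisfies $1-f(\tau^{Q'A_N},\xi)\le(q+1)/(2N)$. Applying (1) to $R$ and to $H$ gives
$$(1-w)\,\mathrm{rej}(\mathcal E,\mu)\le\mathrm{Tr}\,R\xi\le2(w+\kappa),\qquad w\,\eta(\mathcal E,\rho)\le\mathrm{Tr}\,H\xi\le2\kappa.$$

*Step 2: one map for all sources.* Consider
$$\Phi(\mathcal E';\mu,\rho)=\frac{\mathrm{rej}(\mathcal E,\mu)}{4(w+\kappa)}+\frac{w\,\eta(\mathcal E,\rho)}{2\kappa}.$$
This function is affine in $\mathcal E'$ and affine in the pair $(\mu,\rho)$. Both domains are convex, and the set of channels is compact. Step 1 shows that $\sup_{\mu,\rho}\min_{\mathcal E'}\Phi\le2$. By the minimax theorem, a single $\mathcal E'$ achieves $\Phi\le2$ for all $\mu$ and $\rho$. Both terms are nonnegative, so
$$\mathrm{rej}(\mathcal E,\mu)\le8(w+\kappa),\qquad\eta(\mathcal E,\rho)\le4\kappa/w.$$

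Take $w=\theta/16$ and $\varepsilon'=\theta$. The hypotheses give $\kappa\le10^{-4}\theta^5$. The rejection probability is then at most $\theta$. By Lemma 7, the error at precision $\varepsilon+\theta$ is at most $\delta+96\sqrt\kappa\,\theta^{-3/2}\le\delta+\theta$. ∎

To check the remark after Theorem 1, let $S$ contain all pure states. Completeness gives $\langle\psi|\Lambda(I_Q)^A|\psi\rangle\ge1-\gamma$ for every $\psi$. Summing over a basis gives $2^q\ge(1-\gamma)d$.

*Proof of Corollary 3.* The channel is a generator for membership with $\delta=0$. Theorem 1 gives a $(\theta,\varepsilon+\theta,\theta)$-verifier with a single accepting outcome.

Let $\rho$ be a state on $W_N$. By Schur's lemma, $\rho$ and any honest $\psi^{\otimes N}$ have the same group average. Hence some rotation of $\rho$ is accepted with probability at least $1-\theta>\theta$. By soundness, its accepted test state is within $\varepsilon+\theta$ of $\mathrm{conv}\,S$. Its unconditioned marginal is within $2\theta$ of the accepted state. Since $\mathrm{conv}\,S$ is invariant under the group, the claim follows. ∎

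### 4.4 Exact generators

Let $\gamma=0$. We may take the honest messages to be pure, and restrict $Q$ to their span. On this span the generator never rejects.

Write $H_j$ for $H$ acting on $QA_j$, and define
$$L_k=\sqrt{I-H_k}\cdots\sqrt{I-H_1},\qquad T_k=\mathrm{Tr}_Q[L_k^\dagger L_k],$$
with $L_0=I$. The operator $T_k$ acts on $A_1\cdots A_k$. It plays the role of the number of messages consistent with the first $k$ systems. Define a completely positive map $\mathcal E_k:A_1\cdots A_k\to Q$ through its adjoint,
$$\mathcal E_k^\dagger(Y)=\int_0^\infty(T_k+w+s)^{-1}\,\mathrm{Tr}_Q[L_k^\dagger YL_k]\,(T_k+w+s)^{-1}\,ds.$$
It is trace non-increasing, since $\mathcal E_k^\dagger(I)=T_k(T_k+w)^{-1}$.

**Algorithm.** Draw $k$ uniformly from $\{0,\dots,N-1\}$ and run $\mathcal B_{\mathcal E_k}$ on the first $k$ systems.

*Proof of Theorem 2.* By (2), every $H_j$ annihilates $|\omega_\psi\rangle|\psi\rangle^{\otimes k}$. This vector is therefore fixed by $L_k^\dagger L_k$, so $T_k\ge\psi^{\otimes k}$. Inversion reverses the operator order, so the rejection probability on an honest source is
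$$w\,\langle\psi|^{\otimes k}(T_k+w)^{-1}|\psi\rangle^{\otimes k}\le\frac{w}{1+w}\le w.$$

For soundness, note that $\mathrm{Tr}_Q[L_k^\dagger H_{k+1}L_k]=T_k-T_{k+1}$, where identity factors are omitted. The integral above is the derivative of the logarithm at $T_k+w$. Operator concavity of the logarithm therefore gives
$$(\mathcal E_k^\dagger\otimes\mathrm{id})(H_{k+1})\le\ln(T_k+w)-\ln(T_{k+1}+w).$$

For permutation-invariant $\rho$, the expectation of the left side is $\eta(\mathcal E_k,\rho)$. Summing over $k$, the right side telescopes. Since $T_0\le2^q$ and $T_N\ge0$,
$$\frac1N\sum_{k=0}^{N-1}\eta(\mathcal E_k,\rho)\le\frac{\ln(1+2^q/w)}{N}.$$
Apply Lemma 7 to the average of the maps $\mathcal E_k$. ∎

### 4.5 Mixed honest states

Let $S$ be any set of states, and let $\tilde S$ be the set of all their purifications on $AA'$. A prediction for a state on $AA'$ is judged on the $A$ marginal. This purified task is again robust.

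**Proposition 8.** *A $(\gamma,\varepsilon,\delta)$-verifier on $N$ systems exists for $S$ if and only if one exists for $\tilde S$.*

*Proof.* A verifier for $S$ works for $\tilde S$ by ignoring the primed systems.

Conversely, apply $\mathcal P_{N-1}$ to the training systems and run a verifier for $\tilde S$. Completeness is immediate. For soundness, a permutation-invariant $\rho$ is a real linear combination of states $\sigma^{\otimes N}$. Hence the state $\mathcal P_N(\rho)$ is permutation invariant, and
$$\mathrm{Tr}_{A_N'}\mathcal P_N(\rho)=(\mathcal P_{N-1}\otimes\mathrm{id})(\rho),$$
because both statements hold for every $\sigma^{\otimes N}$. Soundness for $\mathcal P_N(\rho)$ is thus soundness for $\rho$. ∎

### 4.6 Applications

We now prove Theorem 4 and Corollary 5. Put $K=\mathrm{conv}\,S$. For $\alpha\ge0$ on $A$, let
$$\Delta(\alpha)=\min_{\tau\in K}\|\alpha-(\mathrm{Tr}\,\alpha)\,\tau\|_1.$$
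This function is convex, homogeneous, and $2$-Lipschitz in trace norm. A verifier with one accepting outcome is sound if its subnormalized accepted test state always satisfies $\Delta(\alpha)\le\varepsilon\delta$.

Both lower bounds use the next lemma.

**Lemma 9 (Impersonation).** *Let $(\rho_u)$ be an ensemble of permutation-invariant states, and suppose that $\frac12\|\mathbb E_u\rho_u-\mu\|_1\le\nu$ for some mixture $\mu$ of honest states $\psi^{\otimes N}$. Suppose that each $\rho_u^{A_N}$ is supported on a projector $P_u$ with $\mathrm{Tr}\,P_u\tau\le h$ for all $\tau\in K$. If $\varepsilon<2(1-h)$, then every $(\gamma,\varepsilon,\delta)$-verifier for membership has $\gamma+\delta\ge1-\nu$.*

*Proof.* Some $\rho_u$ is accepted with probability at least $1-\gamma-\nu$. Every conditional state of its test system is supported on $P_u$, whatever the calibration data. Each such state has distance at least $2(1-h)$ from $K$, so every acceptance is an error. ∎

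#### 4.6.1 Separable sources

Both families have a test on $O(1)$ copies with two properties. It always accepts honest states. If it rejects i.i.d. copies of a mixed state $\sigma$ with probability $x$, then $\sigma$ is within $O(\sqrt x)$ of $K$.

For product states on $BC$, use a swap test on the $B$ halves of two copies. Then $\sigma^B$ has an eigenvalue at least $1-2x$. Projecting onto its eigenvector produces a product state within $2\sqrt{2x}$ of $\sigma$.

For stabilizer states, run a swap test and the six-copy test on separate copies. The first shows that $\sigma$ is within $O(x)$ of a pure state. That pure state fails the second test with probability $O(x)$, so it is within $O(\sqrt x)$ of a stabilizer state.

Repeat the test $\ell$ times, on $k=O(\ell)$ systems in total, and accept if every round passes. On any i.i.d. input,
$$\Delta(\alpha)\le\max_x\,(1-x)^\ell\,O(\sqrt x)=O(\ell^{-1/2}).$$
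By convexity, the same bound holds for mixtures of i.i.d. inputs.

A permutation-invariant separable state is a mixture of shuffled product states. Compare sampling its factors with and without replacement, as in [24]. This shows that its marginal on $k+1$ systems is within $k(k+1)/N$ of a mixture of i.i.d. states. Thus
$$\Delta(\alpha)\le O(\ell^{-1/2})+2k(k+1)/N,$$
and constant $\ell$ and $N$ suffice.

#### 4.6.2 Product states

*Lower bound.* Suppose that $m\ge2N^2$. Choose subspaces $B'\otimes B''\subseteq B$ and $C'\otimes C''\subseteq C$, where the singly primed factors have dimension $2N$ and the doubly primed factors have dimension $N$. Let $\mathrm{Alt}_k$ be the antisymmetric unit vector in $(\mathbb C^k)^{\otimes k}$, and set
$$|\Psi\rangle=\mathrm{Alt}_{2N}^{B_1'\cdots B_N'C_1'\cdots C_N'}\otimes\mathrm{Alt}_N^{B_1''\cdots B_N''}\otimes\mathrm{Alt}_N^{C_1''\cdots C_N''}.$$

Exchanging two $B$ systems produces two minus signs, and so does exchanging two $C$ systems. Hence $\Psi$ lies in $\mathrm{Sym}^N(B)\otimes\mathrm{Sym}^N(C)$. This space is irreducible under $U(m)\times U(m)$. The group average of $\Psi$ therefore equals the group average of an honest state.

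The marginal of $\Psi$ is supported on the antisymmetric subspace of $B'C'$, tensored with $B''C''$. Separable states have weight at most $1/2$ there. Lemma 9, with $h=1/2$ and $\nu=0$, gives $\gamma+\delta\ge1$ for every $\varepsilon<1$. So a verifier must have $N>\sqrt{m/2}$.

*Upper bound.* Let $\Pi_k$ project the first $k$ systems onto $\mathrm{Sym}^k(B)\otimes\mathrm{Sym}^k(C)$. Take $N=k_0+\ell$, draw $k$ uniformly from $\{k_0,\dots,N-1\}$, and accept if the measurement of $\Pi_k$ succeeds. Honest sources are always accepted.

The projectors $\Pi_k$ decrease with $k$, and hence so do the numbers $a_k=\mathrm{Tr}\,\Pi_k\rho$. By permutation invariance, the accepted test state $\alpha_k$ is the $A_{k+1}$ marginal of $\Pi_k\rho\Pi_k$. This operator is within $2\sqrt{a_k-a_{k+1}}$ of $\Pi_{k+1}\rho\Pi_{k+1}$. The two-sided de Finetti theorem gives
$$\Delta(\alpha_k)\le\sqrt m/k_0+4\sqrt{a_k-a_{k+1}}.$$
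Averaging over $k$ gives $\Delta(\alpha)\le\sqrt m/k_0+4/\sqrt\ell$. So $N=O(\sqrt m)$ suffices.

*Proof of Corollary 5.* Let $K_0$ be the set of states within $1/2$ of a separable state, and let $K_1=\{\sigma:\|\sigma^B\|_\infty\le0.99\}$. Both sets are convex. The prediction $p\in\{0,1\}$ is correct at precision $\varepsilon$ if the state is within $\varepsilon$ of $K_p$.

Outside $K_1$, the purity of $\sigma^B$ exceeds $0.98$. Outside $K_0$, gentle measurement shows that it is below $15/16$. A constant number of swap tests therefore finds $p$ with $\sigma\in K_p$, with any constant confidence. The argument of Section 4.6.1, applied to each $K_p$, extends this algorithm to separable sources.

Pure product states have distance at least $0.02$ from $K_1$. Reading $p=1$ as rejection turns an algorithm for arbitrary sources into a $(1/3,0.51,1/3)$-verifier for product states. Hence $N>\sqrt{m/2}$. ∎

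#### 4.6.3 Stabilizer states

*Upper bound.* Use $O(n)$ systems to obtain a candidate stabilizer state $\phi$, and reject if the learning algorithm returns none. Let $\ell$ systems remain, including the test system. Measure $\{\phi,I-\phi\}$ on the other $\ell-1$, and accept if all give $\phi$. Completeness follows from the learning guarantee.

Conditioned on the candidate, the remaining state is permutation invariant. So the probability that the test system alone would fail the measurement is at most $1/\ell$. Gentle measurement and the Cauchy–Schwarz inequality give $\Delta(\alpha)\le2/\sqrt\ell$, and constant $\ell$ suffices.

*Lower bound.* Let $t$ be a multiple of $6$ and put $r=\lfloor n/t\rfloor$. Arrange $tr$ of the qubits of $A$ in $t$ rows of length $r$. Let $P$ project onto the states that are antisymmetric under permutations of the rows. We show that this subspace is far from all stabilizer states, and that a source can nevertheless hide in it.

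**Lemma 10.** *Every stabilizer state $\phi$ satisfies $\langle\phi|P|\phi\rangle\le0.91^{t/3}$.*

*Proof.* Fix three rows. We claim that at most one of the three swaps $F$ among them satisfies $F|\phi\rangle=-|\phi\rangle$.

Otherwise $\phi$ is antisymmetric in these rows, and its support is invariant under their cyclic shift $c$. The support is an affine subspace over $\mathbb F_2$, so it contains $z+cz+c^2z$ whenever it contains $z$. In that string the three rows are equal. Antisymmetry makes its amplitude zero, which is a contradiction.

Swaps are Clifford unitaries. Every swap without eigenvalue $-1$ on $\phi$ therefore satisfies $\langle\phi|F|\phi\rangle\ge-2^{-1/2}$. So measuring a random one of the three swaps gives $-1$ with probability at most $(2+2^{-1/2})/3<0.91$.

A swap of two rows can be measured by Bell measurements on corresponding qubits, which leave a stabilizer state. We can thus repeat the argument on $t/3$ disjoint triples. All results are $-1$ with probability at most $0.91^{t/3}$. States in the range of $P$ give these results with certainty, so the effect describing this event dominates $P$. ∎

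Next we extend the sign of a permutation to the symmetry group of stabilizer tensor powers. With $|z|$ denoting Hamming weight, let
$$\mathsf O_k=\{O\in GL_k(\mathbb F_2):\ |Oz|\equiv|z|\pmod4\ \text{ for all }z\}.$$
We will use the identity
$$|y+z|\equiv|y|+|z|+2\,(y\cdot z)\pmod4.\tag{3}$$

**Lemma 11.** *For even $k$, the map $\chi(O)=(-1)^{\mathrm{rank}(O+I)}$ is a homomorphism on $\mathsf O_k$. It equals $-1$ on transpositions. For even $t$ and $O\in\mathsf O_N$, we have $O\otimes I_t\in\mathsf O_{Nt}$ and $\chi(O\otimes I_t)=1$.*

*Proof.* Since $k+1$ is odd, $\mathbb F_2^{k+1}$ is the orthogonal direct sum of the even-weight subspace $W$ and the line spanned by the all-ones vector. By (3), the function $|z|/2\bmod2$ is a quadratic form on $W$. Its polar form is the dot product, which is nondegenerate on $W$.

The matrix $O\oplus1$ preserves weights modulo $4$. It therefore preserves $W$, the quadratic form and the dot product, and so it fixes the all-ones vector. Hence $\chi(O)$ is the Dickson invariant of $(O\oplus1)|_W$, which is multiplicative.

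For a transposition, $O+I$ has rank one. Finally, $O\otimes I_t$ is a direct sum of $t$ copies of $O$. It lies in $\mathsf O_{Nt}$, and the rank in question is a multiple of $t$. ∎

We now construct the source. Assume $Nt<r$, and fix the unused qubits in the state $|0\rangle$. A basis string $Z$ of the $N$ systems can be read in two ways:

* as an $N\times tr$ matrix $Z^\flat$, with one row for each system;
* as an $Nt\times r$ matrix $Z^\sharp$, with $t$ rows for each system.

Call $Z$ *good* if $Z^\sharp$ has rank $Nt$. In that case $Z^\flat$ has rank $N$. By a union bound, the fraction of strings that are not good is at most $2^{Nt-r}$.

The group $\mathsf O_{Nt}$ acts freely on good strings by left multiplication of $Z^\sharp$. We can therefore choose signs $s(Z)$ with $s(OZ)=\chi(O)s(Z)$. Define the unit vectors
$$|\Psi\rangle\propto\sum_{Z\text{ good}}s(Z)\,|Z\rangle,\qquad|\Omega\rangle\propto\sum_{Z\text{ good}}|Z\rangle.$$

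The vector $\Psi$ is antisymmetric in all $Nt$ rows. So it is a permutation-invariant state of the $N$ systems, and its marginal is supported on $P$. The vector $\Omega$ is within trace distance $2^{(Nt-r)/2}$ of the uniform superposition, which is the $N$-th tensor power of a stabilizer state.

Let $U$ be a random diagonal Clifford unitary on the $tr$ qubits. It applies an independent uniform power of $\mathrm{diag}(1,i)$ to each qubit, and a controlled-$Z$ gate to each pair independently with probability $1/2$.

**Lemma 12.** $\ \mathbb E\,U^{\otimes N}\Psi\,U^{\dagger\otimes N}=\mathbb E\,U^{\otimes N}\Omega\,U^{\dagger\otimes N}$.

*Proof.* The average leaves $|Y\rangle\langle Z|$ unchanged if the columns of $Y^\flat$ and $Z^\flat$ have the same weights modulo $4$ and the same pairwise dot products modulo $2$. Otherwise it maps $|Y\rangle\langle Z|$ to zero. It suffices to show that $s(Y)=s(Z)$ for good strings of the first kind.

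For such strings, $(Y^\flat)^{\mathsf T}Y^\flat=(Z^\flat)^{\mathsf T}Z^\flat$ over $\mathbb F_2$. Both transposes are injective, so $Y^\flat$ and $Z^\flat$ have the same kernel. Hence $Y^\flat=OZ^\flat$ for an invertible $N\times N$ matrix $O$.

By (3), we have $|Y^\flat v|\equiv|Z^\flat v|\pmod4$ for every $v$. Since $Z^\flat$ is surjective, $O\in\mathsf O_N$. Thus $Y^\sharp=(O\otimes I_t)Z^\sharp$, and Lemma 11 gives $s(Y)=s(Z)$. ∎

Apply Lemma 9 to the states $U^{\otimes N}\Psi\,U^{\dagger\otimes N}$ and the projectors $UPU^\dagger$. Clifford unitaries preserve $K$, so Lemmas 10 and 12 give
$$\varepsilon<2\bigl(1-0.91^{t/3}\bigr)\quad\Longrightarrow\quad\gamma+\delta\ge1-2^{(Nt-r)/2}.$$
This inequality is trivially true when $Nt\ge r$. For fixed $\varepsilon<2$, choose a constant $t$ satisfying the hypothesis. Since $\gamma+\delta<1$, we obtain $N\ge n/t^2-O(1)$. This completes the proof of Theorem 4. ∎
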